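# Ratio laws of latent causal models: complete testable implications, Bell inequalities, and exact graph identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems in causal representation learning assume that the environments come from a latent causal model of a prescribed kind. This paper determines when such a model exists and which graphs it can have. The latent variables may be arbitrary in number and type, most of them may never be intervened on, and the observation map need only preserve the likelihood ratios between environments.

The first result covers every hypothesis about which environments share which mechanisms. The joint law of the ratios is a limit of ratio laws of models satisfying the hypothesis if and only if it obeys an explicit family of Jensen inequalities. In that case a diffusion model realizes it exactly. The second result characterizes, for every DAG on the intervention targets, the bounded ratio laws that the DAG can generate. Invariance conditions suffice only for complete DAGs, and for the empty graph the exact condition is Bell locality. The third result shows that, under causal minimality, one generic perfect intervention per target identifies the graph of direct effects as the least compatible graph. It allows feedback over time, untargeted confounders and vector-valued targets, and it needs no smoothness, monotonicity or faithfulness.

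## 1 Introduction

Causal representation learning explains differences between environments by changes in a few mechanisms of an unobserved causal system [Schölkopf et al., 2021]. Its theorems are conditional: if a model of the assumed kind generated the data, then that model is essentially unique. Since the variables are latent, the hypothesis cannot be checked by inspecting them.

The starting point is CausalSmith [2026], which compares the law of one likelihood ratio $R_i=dP^i/dP^0$ across environments. That paper identifies a latent DAG and its coordinates from one perfect intervention per variable. It assumes that there are exactly $n$ scalar variables, all targeted, with smooth mechanisms, monotone ratios and diffeomorphic mixing. It also exhibits a *cancellation witness*, a model with a true edge that leaves the ratio law unchanged. Two questions follow. Which families of laws have a latent causal explanation at all? Which edges must every explanation contain, at cancellations and elsewhere, once the structural assumptions are dropped?

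The central object here is the joint law $\mu$ of $(R_1,\dots,R_n)$. Theorem 1 answers the first question. For any specification of mechanism sharing, the complete observable content is the family of inequalities $\mathbb E\varphi(R)\le\varphi(1,\dots,1)$, where $\varphi\ge0$ is concave along the directions in which a single mechanism can move the ratios. When the environments act on disjoint mechanisms, these are the separately concave functions.

Theorems 2 and 3 answer the second question for acyclic graphs, without genericity. For each DAG, the compatible bounded ratio laws are the mixtures of an explicit finite-dimensional family. The case of no edges turns out to be a Bell experiment, in which the sign of $\log R_i$ is the setting of party $i$ and $R_i$ is its outcome. For two targets, cancellation in both directions is the no-signalling property, and an explanation without edges is a local hidden-variable model. The witness of CausalSmith [2026] is local. Other smooth cancellations violate a Bell inequality, so they require an edge although no ratio discrepancy detects one.

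Theorem 4 shows that such ambiguity is exceptional. For every causally minimal system and generic interventions, a direct comparison of reweighted ratio laws returns the exact graph among the targets, including its cycles.

Two observations drive the proofs. Revealing the latent variables in causal order turns the ratio vector into a martingale whose steps are restricted by mechanism sharing. Conversely, every such martingale defines a causal model, and any model with the right ratio law can be mapped onto the observed laws.

Section 2 reviews related work and Section 3 sets up the models. Sections 4–6 state the results, and Section 7 gives their limitations. Proofs are in the appendices.

## 2 Related work

Under nonparametric mixing, von Kügelgen et al. [2023] obtain identification from one perfect intervention per node in two dimensions. They and Varıcı et al. [2025] use two per node in general dimension. Jin and Syrgkanis [2024] use several soft interventions per node, and Ng et al. [2025] use general environments with additive or heteroscedastic noise. Logarithmically many environments suffice in linear models [Lee et al., 2026] or with same-unit pairs [Cao et al., 2026]. These results concern scalar variables on an acyclic graph, and each assumes that its model holds.

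The closest comparator is CausalSmith [2026]. The use of ratio laws, and of analytic perturbation along affine paths to prove genericity, comes from that paper. Theorem 4 removes its dimension, coverage, smoothness, sign and acyclicity restrictions for the graph. It does not recover coordinates.

It is known that the effects of interventions on distinct mechanisms combine multiplicatively [Bravo-Hermsdorff et al., 2023, Varıcı et al., 2025]. Xu et al. [2024] turn this into a test that uses double-perturbation data. Jørgensen et al. [2025] examine what it means to assert that a representation follows a causal model. Yao et al. [2025] organize many identification methods around invariance. We know of no earlier necessary and sufficient condition for the existence of a latent model with prescribed mechanism sharing.

Several tools are classical. The ratio law is Blackwell's [1953] standard measure in different coordinates. The envelope argument in Theorem 1 is the duality between directional concavity and restricted martingales, developed by Aumann and Hart [1986] for bi-martingales and by Pedregal [1993] for laminates. Ma and Ishwar [2013] use a similar envelope for interactive communication.

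The cardinality reduction in Theorem 2 follows the Carathéodory method of Rosset et al. [2018]. Theorem 3 uses Fine's [1982] formulation of locality, the inequality of Clauser et al. [1969], and the box of Popescu and Rohrlich [1994]. Wood and Spekkens [2015] connect Bell violations with unfaithfulness for observed variables. Here no settings or outcomes are given, and the Bell experiment arises from the ratios themselves.

## 3 Setup and ratio observables

Throughout, $P^0,\dots,P^n$ are mutually absolutely continuous laws on a standard Borel space $\mathcal X$, and $\mathbb E$ is expectation in environment $0$. The vector $R=(R_1,\dots,R_n)$ takes values in $\mathbb O=(0,\infty)^n$. Its law $\mu$ under $P^0$ is the *ratio law*. Every law on $\mathbb O$ with mean $\mathbf 1=(1,\dots,1)$ is a ratio law, as one sees by taking $\mathcal X=\mathbb O$. Coordinatewise multiplication is written $r\circ a$.

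**Definition 1 (Latent model).** A latent model has finitely many variables $V_1,\dots,V_N$ in standard Borel spaces, with parent sets $\mathrm{pa}(t)\subseteq\{1,\dots,t-1\}$. In environment $e$, the variable $V_t$ is drawn from a kernel $\kappa_t^e(V_{\mathrm{pa}(t)},\cdot)$, its *mechanism*. At every parent value, $\kappa_t^e$ and $\kappa_t^0$ are mutually absolutely continuous. The observation $X$ is drawn from $V$ by a kernel common to all environments.

Choose jointly measurable positive densities $g_{t,e}=d\kappa_t^e/d\kappa_t^0$, using the same version for equal kernels and $g_{t,0}=1$. Write $g_t=(g_{t,e})_{e\in[n]}$. The *latent ratio vector* is $\rho=g_1\circ\cdots\circ g_N$.

**Assumption 1 (Lossless observation).** The vector $\rho$ is almost surely a measurable function of $X$.

This assumption is part of every model below, except in Proposition 1. It holds when $X=f(V)$ for any injective Borel map $f$. More generally, it holds when $X$ determines the altered variables and their parents.

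**Definition 2 (Design).** A *pattern* is a partition $\sigma$ of $\{0,\dots,n\}$. A mechanism obeys $\sigma$ if it is the same in any two environments in one cell. A *design* $\mathcal D$ is a nonempty set of patterns. A *$\mathcal D$-model* is a latent model in which each mechanism obeys some pattern in $\mathcal D$.

In the *disjoint design*, each mechanism is altered in at most one environment. Other designs describe multi-node interventions, combinations of reused perturbations, or mechanisms that change in few environments. The graph results concern perfect interventions in the disjoint design.

**Definition 3 (Target model).** A target model is a latent model with disjoint nonempty blocks $B_1,\dots,B_n\subseteq[N]$. Each node $t$ in a block has a positive conditional density $p_t$ with respect to a reference probability measure. Write $Y_i=V_{B_i}$, and let $\lambda_i$ be the product reference measure of block $i$.

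Environment $i$ replaces the mechanisms in $B_i$ by the successive conditionals of a positive density $q_i(y_i)$, and changes nothing else. Earlier nodes of the same block count as parents.

The *influence graph* $G$ on $[n]$ has an edge $j\to i$, for $j\ne i$, when some directed path from $B_j$ to $B_i$ has only untargeted interior nodes.

The influence graph can have cycles. For example, $B_i$ may contain all time points of the $i$th of several interacting processes. Untargeted nodes may be confounders or mediators. The models of CausalSmith [2026] have singleton scalar blocks and no untargeted nodes.

**Definition 4 (Compatibility).** The observed laws are *compatible* with a directed graph $G'$ if some target model whose influence graph is contained in $G'$ generates them.

By Lemma 1 in Appendix A, both the existence of a $\mathcal D$-model and compatibility with a graph depend only on $\mu$.

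## 4 Complete ratio inequalities

For a pattern $\sigma$, put $a_0=0$ and define

$$L_\sigma=\{a\in\mathbb R^n: a_e=a_f\text{ whenever }e,f\text{ share a cell of }\sigma\}.$$

A mechanism obeying $\sigma$ has $g_t\in\mathbf 1+L_\sigma$.

**Definition 5 (Design concavity).** A function $\varphi:\mathbb O\to\mathbb R$ is *$\mathcal D$-concave* if $s\mapsto\varphi(r\circ(\mathbf 1+sa))$ is concave on its domain for all $r\in\mathbb O$, $\sigma\in\mathcal D$ and $a\in L_\sigma$.

Exact realization uses the continuous-time version of a $\mathcal D$-model.

**Definition 6 (Diffusion model).** A *$\mathcal D$-diffusion* is a filtered probability space with independent $n$-dimensional Brownian motions $(W^\sigma)_{\sigma\in\mathcal D}$ and progressive drifts $\theta_e^\sigma$ that are almost surely square integrable on $[0,\infty)$. The drifts satisfy $\theta_0^\sigma=0$, and $\theta_e^\sigma=\theta_f^\sigma$ whenever $e,f$ share a cell of $\sigma$. Each

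$$\rho_e=\exp\sum_{\sigma}\Big(\int_0^\infty\theta_e^\sigma\cdot dW^\sigma-\tfrac12\int_0^\infty|\theta_e^\sigma|^2dt\Big)$$

has mean one, and environment $e$ is the measure with density $\rho_e$.

By Girsanov's theorem, environment $e$ gives $W^\sigma$ the drift $\theta_e^\sigma$. The drifts are therefore shared exactly as $\sigma$ prescribes.

**Theorem 1 (Complete testable implications).** *For every design $\mathcal D$, the following are equivalent.*

- **(a) (Inequalities.)** *$\mathbb E\varphi(R)\le\varphi(\mathbf 1)$ for every continuous nonnegative $\mathcal D$-concave $\varphi$.*
- **(b) (Finite models.)** *$\mu$ is a weak limit of ratio laws of $\mathcal D$-models.*
- **(c) (Exact realization.)** *$P^0,\dots,P^n$ are the laws of a lossless observation of a $\mathcal D$-diffusion.*

*If $P^0$ is nonatomic, they are also equivalent to the following.*

- **(d) (Indistinguishability.)** *There are $\mathcal D$-models with observational law $P^0$ and almost surely bijective mixing whose other laws converge to $P^1,\dots,P^n$ in total variation.*

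Clause (d) shows that no testable implication is missing. If the inequalities hold, every test of level $\alpha$ for the class of $\mathcal D$-models rejects with probability at most $\alpha$, at every sample size.

The inequalities have simple special cases. If each mechanism is altered in at most $k$ environments, concavity of weighted geometric means gives $\mathbb E\prod_eR_e^{1/k}\le1$. For $k<n$ this fails when $P^1=\dots=P^n\ne P^0$.

For the disjoint design, $\mathcal D$-concavity is concavity in each coordinate separately. Models of this design satisfy $\mathbb E\prod_{e\in S}R_e=1$ for all $S$, by Lemmas 2 and 3, but these identities are not sufficient. Let $R$ take the values

$$(\tfrac32,\tfrac32),\quad(\tfrac12,\tfrac76),\quad(\tfrac76,\tfrac12)\qquad\text{with probabilities }\tfrac14,\ \tfrac38,\ \tfrac38 .$$

Then $\mathbb ER_1=\mathbb ER_2=\mathbb ER_1R_2=1$. With $c=7/6$, the function $\varphi(r)=c^2-(c-r_1)_+(c-r_2)_+$ is nonnegative and separately concave, yet $\mathbb E\varphi(R)=\varphi(\mathbf 1)+1/36$. No model of any size explains these two environments by changes to disjoint mechanisms.

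## 5 Graph compatibility

We now fix a graph and ask for all the laws compatible with it.

**Definition 7 (Elementary laws).** Let $G$ be a DAG on $[n]$, and let $A_i\subset(0,\infty)$ be compact. Define recursively

$$k_i=1+\prod_{j\in\mathrm{pa}_G(i)}k_j,$$

so that roots have $k_i=2$. Choose probability vectors $w_i$ on $[k_i]$ and tables $a_i:[k_i]\times\prod_{j\in\mathrm{pa}_G(i)}[k_j]\to A_i$ such that $\sum_yw_i(y)/a_i(y,z)=1$ for every $z$. The associated *elementary law* gives, for each $y\in\prod_i[k_i]$, mass $\prod_iw_i(y_i)/a_i(y_i,y_{\mathrm{pa}_G(i)})$ to the point $(a_i(y_i,y_{\mathrm{pa}_G(i)}))_i$.

**Theorem 2 (Compatibility with a DAG).** *Suppose $R_i\in A_i$ almost surely for each $i$. The following are equivalent.*

- **(a)** *The laws are compatible with $G$.*
- **(b)** *For every continuous $h$, $\mathbb Eh(R)$ is at least the infimum of $\int h\,d\nu$ over elementary laws $\nu$.*
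- **(c)** *$\mu$ is a mixture of elementary laws.*

*If the sets $A_i$ are finite, the compatible ratio laws on $\prod_iA_i$ form a polytope.*

Thus a search over latent systems of unbounded size reduces, for finitely valued ratios, to a linear program. The two extreme DAGs have intrinsic descriptions that need no boundedness.

**Definition 8 (Sign box).** Put $I_+=(1,\infty)$, $I_-=(0,1)$ and

$$\nu(dr)=\prod_i|r_i-1|\,\mu(dr).$$

For $s\in\{+,-\}^n$, let $\nu_s$ be the restriction of $\nu$ to $\prod_iI_{s_i}$. The family $(\nu_s)$ is the *sign box*. It is *local* if there is a finite measure $\Lambda$ on assignments $(a_i^+,a_i^-)_i\in(I_+\times I_-)^n$ whose image under $a\mapsto(a_i^{s_i})_i$ is $\nu_s$ for every $s$.

Up to one normalizing constant, this is a local hidden-variable model with settings $s_i$ and outcomes $r_i$. Suppose $\nu$ is finite and no $R_i$ equals $1$. Changing $s_j$ from $-$ to $+$ changes the marginal of $\nu_s$ on $r_{-j}$ by

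$$\big(\mathbb E[R_j\mid R_{-j}=r_{-j}]-1\big)\prod_{k\ne j}|r_k-1|\;\mu_{-j}(dr_{-j}).\tag{1}$$

The box is therefore *no-signalling*, meaning that these marginals never change, exactly when each environment $j$ leaves the law of $R_{-j}$ invariant. For $n=2$ this says that both discrepancies $D_{12}$ and $D_{21}$ of CausalSmith [2026] vanish.

**Theorem 3 (Invariance and Bell locality).**

- **(a) (Complete DAG.)** *The laws are compatible with the complete DAG ordered $1<\dots<n$ if and only if $\mathbb E[R_j\mid R_1,\dots,R_{j-1}]=1$ for every $j$.*
- **(b) (Empty graph.)** *Suppose $P^0(R_i=1)=0$ for all $i$. The laws are compatible with the empty graph if and only if the sign box is local.*
- **(c) (Limit of invariance.)** *For every DAG $G$ that is not complete, some finitely supported ratio law is incompatible with $G$ although it satisfies every identity $\mathbb Eh(R)=0$ that holds for all laws compatible with $G$.*
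- **(d) (Nonlocal cancellation.)** *There is a positive $C^\infty$ model on $[0,1]^2$, with fixed derivative signs and diffeomorphic mixing, for which $D_{12}=D_{21}=0$. Its laws are compatible with $1\to2$ and with $2\to1$, but not with the empty graph.*

In (d), the data force an edge but no least compatible graph exists.

The cancellation witness of CausalSmith [2026] is of the other kind. There $V_1$ is uniform, $R_1=1+H'(V_1)$ with $H(0)=H(1)=0$, and $V_2$ depends on $V_1$ only through $U=H(V_1)$. Since $\int_0^1H'\,\psi(H)=0$ for continuous $\psi$, we have $\mathbb E[R_1\mid U]=1$. Given $U$, the ratios are independent with mean one. By Lemma 4, an untargeted confounder explains that witness without any edge.

## 6 Generic population decoding

The decoder below uses the ratios to simulate joint interventions that were never performed. Gaussian maximum mean discrepancy (MMD) serves only as a distance that vanishes exactly for equal laws [Sriperumbudur et al., 2010].

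**Algorithm 1 (Direct-effect decoder).**

1. For $S\subseteq[n]$, form $P^S=\big(\prod_{k\in S}R_k\big)P^0$.
2. For $j\ne i$, let $D^*_{ji}$ be the MMD between the laws of $R_i$ under $P^{[n]\setminus\{i\}}$ and under $P^{[n]\setminus\{i,j\}}$.
3. Output $G^*=\{j\to i:D^*_{ji}>0\}$.

Randomizing all other targets cuts every path through them. The decoder therefore needs no ordering, conditional ranks or conditional-independence tests.

**Definition 9 (Active edge).** Let $\bar\pi_i(y)$ be the density of $Y_i$ at $y_i$ when all other blocks are held fixed at $y_{-i}$. An edge $j\to i$ is *active* if $\bar\pi_i$ is not almost everywhere equal to a function that ignores $y_j$. A target model is *causally minimal* if every edge of its influence graph is active.

For singleton blocks and no untargeted nodes, this is ordinary causal minimality.

**Theorem 4 (Generic exact decoding).** *Fix the observational mechanisms of a target model with influence graph $G$. Let $\mathcal Q$ be the set of tuples $q=(q_1,\dots,q_n)$ of positive intervention densities, with the $L^1$ metric. Let $\mathcal U\subseteq\mathcal Q$ be the set on which $G^*$ contains every active edge.*

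- **(a) (Soundness.)** *$G^*\subseteq G$ for every $q$.*
- **(b) (Genericity.)** *$\mathcal U$ is open and dense in $\mathcal Q$.*
- **(c) (Random interventions.)** *For each $i$, let $(h_{il})_{l\ge1}$ be a dense sequence of positive densities. Let $c_{il}$ be independent positive weights with Lebesgue densities, almost surely summable. Then the tuple $q_i=\sum_lc_{il}h_{il}/\sum_lc_{il}$ lies in $\mathcal U$ with probability one.*
- **(d) (Identification.)** *If the model is causally minimal and $q\in\mathcal U$, then $G^*=G$. The laws are compatible with a directed graph $G'$ if and only if $G\subseteq G'$.*

By Lemma 1, $\mathcal U$ does not depend on the lossless observation used. Only the interventions are generic, and the observational mechanisms are arbitrary. The competing models in (d) need be neither generic nor minimal.

## 7 Limitations and future work

Assumption 1 cannot simply be dropped.

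**Proposition 1 (Unrestricted information loss).** *Suppose the laws come from a target model and all ratios lie in $[1/b,b]$ for some $b>1$. Without Assumption 1, the same laws are generated by $n$ independent binary variables, with one perfect intervention on each and latent ratios in $\{1/b,b\}$.*

Under unrestricted loss, no edge is forced, even when the bound $b$ is known. Results for noisy observations must therefore restrict the observation kernel.

Latent coordinates are not identified in this generality, because every model with the same ratio law generates the same data. Feedback here unfolds in time, and simultaneous-equation models are not covered. Theorem 2 requires bounded ratios and an acyclic graph. Among cyclic graphs, only the complete one is characterized, up to closure, by Theorem 1 and Lemma 3. All results concern population laws, and finite-sample versions would need control of ratio estimation.

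## Appendix A Auxiliary results

Besides textbook facts, two results from Kallenberg [2002] are used.

- **Randomization** (Lemma 3.22). Every Markov kernel into a standard Borel space is the law of $F(z,U)$, with $F$ measurable and $U$ uniform on $[0,1]$.
- **Doob's representation** (Theorem 18.12). Let $Z$ be a continuous local martingale with $Z_0=0$ and $\langle Z\rangle=\int\Theta\Theta^\top dt$, where $\Theta$ is a progressive, possibly rectangular, matrix. Then $Z=\int\Theta\,dW$ for a Brownian motion $W$ on an extension of the space.

**Lemma 1 (Transfer).** *Under Assumption 1, $R(X)=\rho$ almost surely. Conversely, if a latent model or diffusion has $\rho\sim\mu$, then some lossless kernel carries its environments to $P^0,\dots,P^n$.*

*Suppose also that the conditional laws of $X$ given $R$ are nonatomic. After adding one independent uniform node to a latent model, the kernel can be taken to be an almost sure bijection.*

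*Proof.* The joint law of $(V,X)$ in environment $e$ has density $\rho_e$ with respect to environment $0$. Hence $R_e(X)=\mathbb E[\rho_e\mid X]=\rho_e$.

Conversely, draw $X$ from $P^0(\cdot\mid R=\rho)$. In environment $0$ we have $X\sim P^0$ and $R(X)=\rho$. Reweighting by $\rho_e$ gives $X\sim P^e$.

For the last claim, embed $\mathcal X$ in $[0,1]$ and let $F$ be the conditional distribution function of $X$ given $R$. The map $x\mapsto(R(x),F(x\mid R(x)))$ is almost surely injective and has law $\mu\otimes\mathrm{Unif}$. The same construction applies to the enlarged latent vector given $\rho$. Compose one map with the inverse of the other. ∎

**Lemma 2 (Reduced form).** *For a target model there are a uniform vector $U$ and positive functions $\pi_i(y,u)$, depending on $y$ only through $y_i$ and $y_{\mathrm{pa}_G(i)}$, such that $\rho_i=q_i/\pi_i$ and*

$$\int\prod_{i\in S}\pi_i\,d\lambda_S=1\qquad\text{for all }S\subseteq[n],\ y_{S^c},\ u.\tag{2}$$

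*The observational law of $(Y,U)$, reweighted by $\prod_{k\in S}\rho_k$, has the probability density*

$$p^S=\prod_{k\in S}q_k\prod_{k\notin S}\pi_k .$$

*Moreover, $\bar\pi_i(y)=\int\pi_i(y,u)\,du$.*

*Proof.* By randomization, write each untargeted node as a function of its parents and an independent uniform variable. Recursive substitution makes every node a function of $(Y,U)$. Set $\pi_i=\prod_{t\in B_i}p_t$. A block enters $\pi_i$ only through paths with untargeted interior, which gives the stated dependence.

Each $p_t$ involves only nodes with index at most $t$. Integrating the nodes of the blocks in $S$ in decreasing order gives (2). The remaining claims follow from the product form of the density, with the factors of fixed blocks deleted in the case of $\bar\pi_i$. ∎

**Lemma 3 (Perfect recoding).** *Every model of the disjoint design has the same observed laws as some target model. In that target model, $j\to i$ only if a node altered by $j$ is an ancestor of a node altered by $i$ in the original model.*

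*Proof.* Suppose environment $e$ alters node $t$. Write $\kappa_t^e(z,\cdot)$ as the law of $F_t(z,Y)$ with $Y$ uniform. Insert a node $Y_t'\in[0,1]$ with parents $\mathrm{pa}(t)$ and observational density $1/g_{t,e}(F_t(z,y),z)$. Make $V_t=F_t(z,Y_t')$ an untargeted deterministic node.

The image of this density under $F_t(z,\cdot)$ is $\kappa_t^e/g_{t,e}=\kappa_t^0$, so it is normalized and reproduces the observational mechanism. Let environment $e$ make $Y_t'$ uniform. The laws of $V$ and the latent ratios are unchanged, and paths between blocks correspond to paths in the original graph. An environment that alters nothing receives an isolated dummy block. ∎

**Lemma 4 (No edges).** *The laws are compatible with the empty graph if and only if $\mu$ is a mixture of products of mean-one laws on $(0,\infty)$.*

*Proof.* If $G$ is empty, then $\pi_i=\pi_i(y_i,u)$. Given $U$, the $\rho_i$ are independent with mean one.

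Conversely, take the mixing variable as a root. Give it $n$ children $V_i$ with the corresponding mean-one laws, and let environment $i$ reweight the law of $V_i$ by $v_i$. Then $\rho_i=V_i$. Apply Lemmas 1 and 3. ∎

Call a latent model *binary* if each node has at most two states.

**Lemma 5 (Diffusion limit).** *If a ratio law $\mu$ is the weak limit of ratio laws $\mu_k$ of binary $\mathcal D$-models, then some $\mathcal D$-diffusion has $\rho\sim\mu$.*

*Proof.* Let $\mathcal K_\sigma$ be the cone of positive semidefinite matrices with range in $L_\sigma$, and put $\mathcal K=\sum_{\sigma\in\mathcal D}\mathcal K_\sigma$. This convex cone is closed, because the trace of each summand is bounded by the trace of the sum.

*Step 1: embedding.* In a binary model, the partial products $g_1\circ\cdots\circ g_t$ form a martingale. Each nontrivial step goes from a point $m$ to an endpoint of a segment $s\mapsto m\circ(\mathbf 1+sa)$ with $a\in L_\sigma$. Replace the step by unit-speed Brownian motion along the segment, stopped at its endpoints. The exit probabilities agree with the original ones because both have mean $m$.

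This gives a positive continuous martingale $M^k$, started at $\mathbf 1$, constant after a finite stopping time $\tau_k$, and with terminal law $\mu_k$. Its bracket matrix $C^k$ has $\operatorname{tr}C_t^k=t\wedge\tau_k$. At the point $r=m\circ(\mathbf 1+sa)$, the direction of motion is $r\circ\frac{a}{\mathbf 1+sa}$, and $\frac{a}{\mathbf 1+sa}\in L_\sigma$. Hence

$$\Big(\int_{t_1}^{t_2}\frac{dC^k_{ef}}{M^k_eM^k_f}\Big)_{e,f}\in\mathcal K\qquad(t_1<t_2).\tag{3}$$

Let $\zeta$ be the first time that a coordinate reaches $\ell>1$. The maximal inequality gives $\Pr(\zeta<\infty)\le n/\ell$. Optional stopping of $|M^k|^2-\operatorname{tr}C^k$ gives $\mathbb E(\tau_k\wedge\zeta)\le n\ell^2$. Therefore

$$\Pr(\tau_k>t)\le n/\ell+n\ell^2/t.\tag{4}$$

*Step 2: passage to the limit.* The entries of $C^k$ are $1$-Lipschitz. The Burkholder–Davis–Gundy inequality bounds $\mathbb E|M^k_{t_2}-M^k_{t_1}|^4$ by a constant times $(t_2-t_1)^2$. Thus a subsequence of $(M^k,C^k)$ converges in law, locally uniformly, to a pair $(M,C)$. The fourth-moment bounds give uniform integrability, so $M$ and $MM^\top-C$ are martingales in the filtration of $(M,C)$. In particular $C=\langle M\rangle$.

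The paths that are constant on $[t,\infty)$ form a closed set. By (4), $M$ is eventually constant. Since (4) is uniform in $k$, also $M^k_\infty\Rightarrow M_\infty$. So $M_\infty\sim\mu$.

A nonnegative martingale stays at zero after reaching it, and $\mu$ is carried by $\mathbb O$. Hence $M$ is strictly positive. Under a Skorokhod coupling, the integrands in (3) converge uniformly, and the integrators converge uniformly with uniformly bounded variation. Thus (3) holds for $(M,C)$.

*Step 3: representation.* Put $Z_e=\int dM_e/M_e$. By (3), $\langle Z\rangle=\int c(t)\,dt$ for a progressive process $c$ with values in $\mathcal K$. The sum map $\prod_\sigma\mathcal K_\sigma\to\mathcal K$ is a continuous surjection from a countable union of compact sets, so it has a Borel right inverse. Use it to write $c=\sum_\sigma c^\sigma$.

Doob's representation gives $Z=\sum_\sigma\int(c^\sigma)^{1/2}dW^\sigma$. Let $\theta_e^\sigma$ be row $e$ of $(c^\sigma)^{1/2}$. The columns of this matrix lie in $L_\sigma$, so the drifts obey $\sigma$. They are square integrable because $M$ is positive and eventually constant. Finally, $M_e$ is the stochastic exponential of $Z_e$, so $\rho=M_\infty\sim\mu$, which has mean $\mathbf 1$. ∎

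## Appendix B Proofs of the main results

### Proof of Theorem 1

**(b) ⇒ (a).** In a $\mathcal D$-model put $m_t=g_1\circ\cdots\circ g_t$ and $m_0=\mathbf 1$. Given the earlier nodes, $g_t$ has mean $\mathbf 1$ and lies in $\mathbf 1+L_\sigma$ for some $\sigma\in\mathcal D$.

Every segment of the convex set $\mathbb O\cap\big(m_{t-1}\circ(\mathbf 1+L_\sigma)\big)$ has the form in Definition 5, so $\varphi$ is concave on this set. Conditional Jensen gives $\mathbb E\varphi(m_t)\le\mathbb E\varphi(m_{t-1})$, and therefore $\mathbb E\varphi(\rho)\le\varphi(\mathbf 1)$. The integral of a nonnegative continuous function is weakly lower semicontinuous, so the inequality passes to the limit.

**(a) ⇒ (b).** Let $\mathcal L$ be the set of ratio laws of binary $\mathcal D$-models. It contains $\delta_{\mathbf 1}$. We first show that it is closed under grafting.

Let $\nu',\nu''\in\mathcal L$ and $\alpha\in(0,1)$. Let $g',g''\in\mathbb O\cap(\mathbf 1+L_\sigma)$, with $\sigma\in\mathcal D$, satisfy $\alpha g'+(1-\alpha)g''=\mathbf 1$. Toss a coin whose heads probability is $\alpha$ in environment $0$ and $\alpha g'_e$ in environment $e$. This mechanism obeys $\sigma$. On heads run the model for $\nu'$, and on tails the model for $\nu''$, setting the unused nodes to constants. Every node keeps its pattern. Hence

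$$\alpha\,(g'\circ\nu')+(1-\alpha)(g''\circ\nu'')\in\mathcal L,\tag{5}$$

where $g\circ\nu$ is the image of $\nu$ under multiplication by $g$. Taking $g'=g''=\mathbf 1$ shows that $\mathcal L$ is convex.

Suppose $\mu$ is outside the weak closure of $\mathcal L$. Bounded functions that are Lipschitz in $\log r$ generate the weak topology on probability measures. By Hahn–Banach, one such function $h\ge0$ satisfies

$$\int h\,d\mu>\sup_{\nu\in\mathcal L}\int h\,d\nu .$$

Define

$$\varphi(r)=\sup_{\nu\in\mathcal L}\int h(r\circ\xi)\,\nu(d\xi).$$

Then $\varphi\ge h$, and $\varphi$ is bounded and Lipschitz in $\log r$. Suppose $r=\alpha r'+(1-\alpha)r''$ on a line from Definition 5. Then $g'=r'/r$ and $g''=r''/r$ meet the conditions of (5), which gives $\varphi(r)\ge\alpha\varphi(r')+(1-\alpha)\varphi(r'')$. Thus $\varphi$ is $\mathcal D$-concave, and (a) yields

$$\int h\,d\mu\le\int\varphi\,d\mu\le\varphi(\mathbf 1)=\sup_{\nu\in\mathcal L}\int h\,d\nu .$$

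This is a contradiction. So $\mu$ is the limit of a sequence $\mu_k\in\mathcal L$.

**(a) ⇒ (c).** Apply Lemma 5 to this sequence, and then Lemma 1.

**(c) ⇒ (a).** Let $M$ be the vector of stochastic exponentials with $M_\infty=\rho$. Mollify $\varphi$ in the coordinates $\log r$. The class of $\mathcal D$-concave functions is invariant under $r\mapsto r\circ\xi$, so the mollification $\varphi_\varepsilon$ is smooth, nonnegative and $\mathcal D$-concave.

For each $\sigma$ and each Brownian coordinate $l$, the vector $a=(\theta^\sigma_{e,l})_e$ lies in $L_\sigma$. The Itô drift of $\varphi_\varepsilon(M)$ is a sum of terms

$$\tfrac12(M\circ a)^\top\nabla^2\varphi_\varepsilon(M)(M\circ a)\le0 .$$

So $\varphi_\varepsilon(M)$ is a nonnegative local supermartingale. Fatou's lemma, first in time and then as $\varepsilon\to0$, gives (a).

**(d) ⇒ (b).** Convergence in total variation with $P^0$ fixed is convergence of the ratios in $L^1(P^0)$.

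**(a) ⇒ (d).** Take the finitely supported laws $\mu_k$ above. Partition $\mathbb O$ into finitely many $\mu$-continuity sets $E_l$, where $\mu(E_0)<\varepsilon$ and the others have diameter less than $\varepsilon$.

By nonatomicity, $\{R\in E_l\}$ has a subset of probability $\min\{\mu(E_l),\mu_k(E_l)\}$. On it, let $R^k$ take values in $E_l$ in proportion to $\mu_k$. Use the rest of $\mathcal X$ to complete the law of $R^k$ to $\mu_k$. Then $P^0(|R^k-R|>\varepsilon)<2\varepsilon$ for large $k$.

A diagonal sequence converges in probability, and hence in $L^1$ by Scheffé's lemma. The conditional laws of $X$ given the finitely valued $R^k$ are nonatomic. Lemma 1, applied to $P^0,R_1^kP^0,\dots,R_n^kP^0$, gives the required models. ∎

### Proof of Theorem 2

**(a) ⇒ (b).** Use Lemma 2. Put $r_i=\pi_i/q_i$, regarded as a function of $(y_i,z,u)$ with $z=y_{\mathrm{pa}_G(i)}$, and put $Q_i=q_i\lambda_i$. We first arrange that

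$$1/r_i\in A_i\qquad\text{and}\qquad\int r_i(\cdot,z,u)\,dQ_i=1\tag{6}$$

hold everywhere. Replace values violating the first condition by a fixed admissible value. This changes a null set, so the second condition still holds for almost every $(z,u)$. For the remaining $(z,u)$, replace the whole section by one fixed good section.

We have

$$\mathbb Eh(R)=\int\!\!\int h(1/r_1,\dots,1/r_n)\prod_ir_i\;dQ_1\cdots dQ_n\,du.$$

Fix $u$ for which the inner integral $J$ is at most $\mathbb Eh(R)$. We replace the $Q_i$ in topological order without increasing $J$.

When $i$ is reached, the measures of its parents are supported on at most $k_i-1$ configurations $z$. The functional $J$ is linear in $Q_i$ with bounded integrand. The mean of a bounded finite-dimensional vector lies in the convex hull of its range. So some finitely supported probability measure has the same value of $J$ and satisfies the integral constraint in (6) at those configurations.

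Minimize $J$ over the weights on this finite support. This linear program has at most $k_i$ equality constraints, including total mass. It therefore has an optimal solution with at most $k_i$ atoms. The constraints for later nodes persist, because (6) holds for every $z$.

At the end, pad the supports with repeated points of weight zero, and set $a_i=1/r_i$. Then $J$ is the integral of $h$ under an elementary law.

**(b) ⇒ (c).** The parameter set in Definition 7 is compact, and the elementary law depends continuously on the parameter. The set of mixtures is therefore convex and weakly compact. Apply Hahn–Banach.

**(c) ⇒ (a).** Let an untargeted root draw the parameter $(w,a)$. Let $Y_i\in[0,1]$ carry the label in $[k_i]$ given by the quantile function of $w_i$. Give $Y_i$ the conditional density $1/a_i$, evaluated at its own label and its parents' labels. The constraint in Definition 7 normalizes this density.

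With $q_i=1$, the latent ratio is $a_i$. Its conditional law given the root is the elementary law. Apply Lemma 1.

**Finite sets.** If the $A_i$ are finite, there are finitely many tables. For each choice of tables, the admissible $w_i$ form a polytope, and the elementary law is affine in each $w_i$ separately. The mixtures are thus the convex hull of the finitely many laws for which every $w_i$ is a vertex. ∎

### Proof of Theorem 3

**(a)** Suppose the influence graph respects the order. For $k<j$, the function $\pi_k$ does not involve $y_j,\dots,y_n$. Integrating these blocks with (2) shows that $(Y_{<j},U)$ has density $\prod_{k<j}\pi_k$ in both environment $0$ and environment $j$. Hence $R_{<j}$ has the same law in both, which is the stated condition.

Conversely, let $V\sim\mu$ with the complete DAG. Let environment $j$ reweight the conditional law of $V_j$ by $v_j$. The condition makes this a probability kernel, once the conditional law is set to $\delta_1$ on an exceptional null set. Then $\rho=V$. Apply Lemmas 1 and 3.

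**(b)** We use Lemma 4. Suppose $\mu=\int\bigotimes_i\mu_i^u\,\eta(du)$ with mean-one factors. For almost every $u$, the measure $|r-1|\mu_i^u(dr)$ gives the same mass $\omega_i(u)\in(0,1]$ to $I_+$ and to $I_-$. Let $\gamma_i^{\pm,u}$ be its normalized restrictions to these intervals. Then

$$\Lambda=\int\prod_i\omega_i(u)\;\bigotimes_i\big(\gamma_i^{+,u}\otimes\gamma_i^{-,u}\big)\,\eta(du)$$

has the images $\nu_s$, so the box is local.

Conversely, let $\Lambda$ be given. Put

$$\omega_i(a)=\big(|a_i^+-1|^{-1}+|a_i^--1|^{-1}\big)^{-1}.$$

Let $\mu_i^a$ give mass $\omega_i(a)/|a_i^\pm-1|$ to $a_i^\pm$. This is a probability law with mean one. With $\Lambda'=\Lambda/\prod_i\omega_i$,

$$\int\bigotimes_i\mu_i^a\,\Lambda'(da)=\sum_s\frac{\nu_s}{\prod_i|r_i-1|}=\mu .$$

Comparing total masses shows that $\Lambda'$ is a probability measure, so Lemma 4 applies.

**(c)** Begin with two targets. Assign to a ratio value $r$ the outcome $o=2$ if $|r-1|>3/8$, and $o=1$ otherwise. A pair of outcomes *wins* if $o_1\ne o_2$ at the settings $(-,-)$, or if $o_1=o_2$ at any other settings.

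By parity, every assignment loses at one or at three of the four settings. Every local box therefore satisfies

$$\nu(\text{lose})\ge\tfrac14\,\nu(\mathbb O).\tag{7}$$

Encode outcome $o$ at setting $\pm$ by $r=1\pm o/4$. At each setting, let the box $\beta_x$ give mass $x/2$ to each winning pair and $(1-x)/2$ to each losing pair. Divide by $|r_1-1||r_2-1|$ and normalize to obtain a law $\mu_x$.

The marginals of $\beta_x$ are uniform. So (1) gives $\mathbb E[R_1\mid R_2]=\mathbb E[R_2\mid R_1]=1$, and $\mu_x$ is a ratio law.

The box $\beta_{1/2}$ is the uniform mixture of all sixteen assignments. The box $\beta_{3/4}$ is the uniform mixture of the eight assignments that lose once. Both are local. The box $\beta_1=2\beta_{3/4}-\beta_{1/2}$ violates (7).

Now let $i,j$ be nonadjacent in $G$. Place $\mu_x$ on these two coordinates and set the other ratios to $1$. By the proof of (b) and Lemma 4, $\mu_{1/2}$ and $\mu_{3/4}$ are compatible with $G$. The law $\mu_1$ is a linear combination of them, so it satisfies every identity in the statement.

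Suppose $\mu_1$ were compatible with $G$. For $k\ne i,j$ we would have $\pi_k=q_k$ almost everywhere. Given $U$ and the other blocks, $Y_i$ and $Y_j$ would then be independent, with densities $\pi_i$ and $\pi_j$. Their ratios would have conditional mean one. By the proof of (b), $\beta_1$ would be local, which is false.

**(d)** Start from $\mu_1$ on two coordinates. Add to each coordinate independent centered noise with a smooth density supported in $[-0.01,0.01]$. Then mix in the uniform law on $[\frac14,\frac74]^2$ with weight $0.01$. The resulting law $\mu$ has a smooth positive density on this square.

Both operations preserve $\mathbb E[R_1\mid R_2]=\mathbb E[R_2\mid R_1]=1$. Hence $D_{12}=D_{21}=0$, and (a) gives compatibility with either edge. The noise changes neither settings nor outcomes, so

$$\nu(\text{lose})\le0.01<\tfrac14(0.99)(0.24)^2\le\tfrac14\nu(\mathbb O).$$

By (7) and (b), the empty graph is excluded.

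For the smooth model, take $X=(R_1,R_2)\sim\mu$. Let $V_1$ be the increasing affine rescaling of $R_1$ to $[0,1]$, with density $p_1$, and put $q_1=R_1p_1$. Let

$$V_2=\int_{1/4}^{R_2}r\,\mu(r\mid R_1)\,dr .$$

The map $X\mapsto V$ is a smooth diffeomorphism onto $[0,1]^2$, and $p_2(V_2\mid V_1)=1/R_2$. Put $q_2=1$. Then $q_i/p_i=R_i$, and each ratio has a positive derivative in its own coordinate. ∎

### Proof of Theorem 4

By Lemmas 1 and 2, $D^*_{ji}$ compares the laws of $q_i/\pi_i$ under the densities

$$p'=\pi_i\,q_j\prod_{k\ne i,j}q_k\qquad\text{and}\qquad p''=\pi_i\,\pi_j\prod_{k\ne i,j}q_k .$$

**1. Soundness.** If $j\notin\mathrm{pa}_G(i)$, then $\pi_i$ does not involve $y_j$. Integrating out $y_j$ with (2) makes the two laws equal. This proves (a).

**2. Continuity.** For bounded continuous $h$ on $[0,\infty)$, define

$$\Phi_h(q)=\int h(q_i/\pi_i)\,(p'-p'')\,d\lambda\,du,$$

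allowing densities $q_k$ that vanish somewhere. By (2), replacing $q$ by $\tilde q$ changes $p'$ and $p''$ in $L^1$ by at most $\sum_k\|q_k-\tilde q_k\|_1$. As $\tilde q\to q$, the bounded factor converges in measure. So $\Phi_h$ is continuous. The set $\{D^*_{ji}>0\}=\bigcup_h\{\Phi_h\ne0\}$ is therefore open.

**3. A witness for each active edge.** Let $j\to i$ be active. We claim that there are a Borel set $F$ and densities $q_k$, $k\ne i$, such that

$$\int\mathbf 1_F(y_i)\,\bar\pi_i(y)\,(q_j-1)\prod_{k\ne i,j}q_k\;d\lambda\ne0 .$$

Otherwise, take normalized indicators as the densities. Then $\bar\pi_i-\int\bar\pi_i\,d\lambda_j$ integrates to zero on every measurable rectangle. It vanishes almost everywhere, which contradicts activity.

The probability of $\{Y_i\in F\}$ under $p'$ thus differs between the choices $q_j$ and $1$. Its probability under $p''$ does not involve $q_j$. For at least one of the two choices, $p'$ and $p''$ therefore give this event different probabilities.

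Keep that choice and set $q_i=\mathbf 1_F/\lambda_i(F)$. Call the resulting tuple $q^*$. Then $\{q_i/\pi_i>0\}=\{Y_i\in F\}$. For $h(r)=r/(\delta+r)$ with $\delta>0$ small, dominated convergence gives $\Phi_h(q^*)\ne0$. Fix this $h$.

**4. Analyticity.** Let each $q_k$ be a mixture of finitely many fixed densities, with positive weights divided by their sum. For complex weights near a positive point, the normalized weights have positive real parts. Thus $\operatorname{Re}(q_i/\pi_i)\ge0$ and $|h(q_i/\pi_i)|\le1$.

The integrand of $\Phi_h$ is holomorphic in the weights. It is locally dominated by a constant times a finite sum of probability densities. Hence $\Phi_h$ is real analytic on the positive orthant of weights.

**5. Density.** For $q\in\mathcal Q$, the function $t\mapsto\Phi_h((1-t)q+tq^*)$ is analytic on $(0,1)$ and has a nonzero limit at $1$. It is therefore nonzero for arbitrarily small $t>0$, and these tuples lie in $\mathcal Q$. Intersecting the finitely many open dense sets, one for each active edge, proves (b).

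**6. Probability one.** By continuity, $\Phi_h$ is nonzero at some tuple $(h_{k,l_k})_k$. Condition on all weights with $l>\max_kl_k$. Each tail is then a fixed multiple of a fixed density.

By Step 4, $\Phi_h$ is analytic in the remaining weights. It tends to a nonzero value as all $c_{k,l_k}\to\infty$ with the other weights fixed. Its zero set is therefore Lebesgue null. A finite union over active edges proves (c).

**7. Identification.** Under causal minimality, (a) and $q\in\mathcal U$ give $G^*=G$. The graph $G^*$ depends only on the observed laws. Applying (a) to any other target model that generates them shows that its influence graph contains $G$. Conversely, the true model establishes compatibility with every $G'\supseteq G$. ∎

### Proof of Proposition 1

Let $X\sim P^0$. Given $X$, draw $\xi_i\in\{1/b,b\}$ independently with conditional means $R_i(X)$. By Lemma 2,

$$\mathbb E\prod_{i\in S}\xi_i=\mathbb E\prod_{i\in S}R_i=1\qquad\text{for all }S\subseteq[n].$$

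These moments determine a law on $\{1/b,b\}^n$, so the $\xi_i$ are independent with mean one.

Use the conditional law of $X$ given $\xi$ as the observation kernel. Reweighting by $\xi_i$ changes only the law of $\xi_i$. It gives $X$ the density $\mathbb E[\xi_i\mid X]=R_i$ with respect to $P^0$. ∎
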